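# Who Keeps the Clients? When Competition Disciplines AI Guidance Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

A few AI providers advise many agents who interact with one another, and these agents can change providers. Does competition for clients restrict the advice they receive? We study providers that maximize discounted market share. Clients follow instructions in a finite base game and drift toward providers whose clients earn more. Shares and aggregate play are observed exactly.

The answer turns on the *Minty condition* from the theory of variational inequalities. If the base game satisfies it, a fixed sequence of advice that all providers follow in equilibrium must consist of Nash equilibria of the base game. If the condition fails, then with slow migration and patient providers, a large enough provider can take almost the whole market, while in a sufficiently fragmented market *every* sequence of advice is an exact Nash equilibrium path. In general, this folk theorem uses a private correlation device. Our main theorem removes the device when the base game has a strict equilibrium: providers extract secret keys from the anonymity of aggregate play, even while the deviator jams them. For two-role games with a device, we find the exact share threshold at which the folk theorem stops holding.

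## 1 Introduction

Competition is usually expected to protect the users of a service. A provider that gives poor advice should lose clients to one that gives better advice. This reasoning is less clear when the advice concerns a game, because the quality of one provider's advice then depends on what its rivals tell their own clients.

Shaki, Hartman, Kraus, and Aumann (2026) introduced a model of such *guidance providers*. Each provider instructs a population of clients, and clients are matched anonymously to play a base game. They prove a folk theorem in $\varepsilon$-equilibria for the resulting meta-game. They also show by example that a large client share can help or hurt. In their model shares are exogenous, and they leave open what happens when clients switch and providers care about retaining them.

Switching changes the problem in a basic way. Shares sum to one, so the providers have no common surplus whose loss could deter a deviation. Returning to selfish play need not punish a deviator, who may keep the clients it has won. Its rivals must win those clients back.

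We show that the rivals' tool for doing so is *secrecy*. If they coordinate on something the deviator cannot predict, their clients may outperform the deviator's clients. Whether this is possible depends on the base game and on the deviator's size. When it is possible against every provider, any pattern of advice can be enforced, including one that harms all clients.

**Contributions.** Throughout, clients comply with their instructions and migrate by proportional imitation. Providers maximize discounted share and observe shares and aggregate play exactly. The solution concept is Nash equilibrium.

- **The Value of Size.** We associate with the base game a zero-sum game with value $V(q)$, which measures the advantage of a provider of size $q$ over the united rest of the market. With two roles, the larger side is never at a disadvantage, and one threshold determines the sign of $V$. With three roles, the smaller side can win.
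- **A Folk Theorem and Its Converse.** With a correlation device, patient providers and slow migration, every sequence of advice is sustainable if $V$ is negative at every provider's share. Otherwise, only base-game equilibria remain sustainable as migration slows (Theorem 1).
- **A Folk Theorem Without Communication.** The device is unnecessary if, for each provider, some strict equilibrium of the base game strictly resists invaders of that provider's size (Theorem 2). The rivals build their secret *after* the deviation, through their clients' actions alone.
- **A Dichotomy.** For every finite base game, either competition disciplines advice in all markets, or the folk theorem holds in all sufficiently fragmented markets and sufficiently large providers can take over. The Minty condition decides which (Corollary 1).

### 1.1 Related Work

Our work connects three areas: competition among AI services, evolutionary game theory, and secret correlation in repeated games.

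The closest paper is Shaki et al. (2026), whose meta-game we adopt. Their providers maximize aggregate client utility and ours maximize share, so neither folk theorem implies the other. Jagadeesan, Jordan, and Haghtalab (2023) show that competition among learning platforms need not align them with their users. There, users affect one another through data. Carvalho (2022) simulates competing recommenders whose users switch by imitation.

Maximizing share amounts to caring about relative performance, which is known to work against cooperation (Schaffer 1988; Lundgren 1996). Strategies that protect a share under selection appear in evolutionary finance (Amir, Evstigneev, and Schenk-Hoppé 2013). The invasion barriers we use come from evolutionary stability (Weibull 1995). Anagnostides et al. (2025) show that the Minty condition fails exactly when some correlated play has strictly negative total regret, and that this can be tested in polynomial time for explicitly given games. The statement about $V(0)$ in our Lemma 1 is their duality in our notation.

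Folk theorems with public monitoring use public strategies and the independent minmax (Fudenberg, Levine, and Maskin 1994). The folk theorem for stochastic games of Dutta (1995) assumes that long-run feasible and minmax payoffs do not depend on the initial state, which fails here. Imperfect monitoring can create secret correlation (Lehrer 1991; Gossner and Tomala 2007), and key exchange from anonymity goes back to Alpern and Schneider (1983). In our setting the eavesdropper also writes to the channel, and changes in shares reveal each provider's average payoff. Our use of rare, comparatively large perturbations is related to Legros and Matthews (1993) and to the test moves of Shaki et al.

## 2 Model

**Base Game and Client Populations.** The base game $B$ has roles $1,\dots,m$ with $m\ge2$, finite action sets $A_i$, and utilities $u_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i A_i$. Let $X=\prod_i\Delta(A_i)$, with the $\ell_1$ norm $\|\cdot\|$. In each period, a continuum of clients receive uniformly random roles and are matched at random. A provider therefore has the same share in every role.

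A client who follows $x\in X$ in a population playing $y\in X$ earns
$$w(x,y)=\frac1m\sum_{i=1}^m u_i(x_i,y_{-i}).$$
We extend $w$ linearly in its first argument.

**Guidance Providers and Meta-Actions.** There are $k\ge2$ providers with positive initial shares $p=(p^1,\dots,p^k)$ summing to one. In period $t=0,1,\dots$, provider $j$ has share $p_t^j$. It chooses, possibly at random, the action frequencies $x_t^j\in X$ of its clients. Aggregate play is $y_t=\sum_j p_t^jx_t^j$, and $j$'s clients earn $\bar U_t^j=w(x_t^j,y_t)$ on average. We write $x_t^{-j}$ for the share-weighted average of the other providers' meta-actions.

**Migration.** After each period, every client samples another client. If the latter earned more, she adopts that client's provider with probability $\eta$ times the payoff difference (Schlag 1998). Here $\eta\in(0,1)$ is the *migration rate*. This gives
$$p_{t+1}^j=p_t^j(1+\eta g_t^j),\qquad g_t^j=\bar U_t^j-w(y_t,y_t)\in[-1,1]. \tag{1}$$
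We call $g_t^j$ the *growth rate* of $j$.

**Provider Utilities.** For a discount factor $\delta\in(0,1)$, provider $j$ maximizes $(1-\delta)\,\mathbb E\sum_t\delta^tp_t^j$.

**Repeated Interaction.** After period $t$, all providers observe $y_t$ and $p_{t+1}$. By (1), they can compute every $\bar U_t^j$. They do not observe one another's meta-actions. There is no communication, except where we explicitly allow a *correlation device*, which sends each provider a private signal before play begins.

## 3 One-Shot Meta-Games

We first ask how much a provider can grow in one period when all its rivals act together. Proofs are in the appendix. For $q\in[0,1]$, define
$$D_q(z,x)=w\bigl(z-x,\;qz+(1-q)x\bigr).$$
This is the payoff advantage of a group of size $q$ playing $z$ over the rest of the population playing $x$. In particular,
$$g_t^j=(1-p_t^j)\,D_{p_t^j}(x_t^j,x_t^{-j}). \tag{2}$$
Let $V(q)$ be the value of the zero-sum matrix game $(D_q(a,a'))_{a,a'\in\mathcal A}$, in which the side choosing $a$ maximizes.

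**Definition 1 (Repelling).** A profile $x\in X$ *repels size $q$* if $D_q(z,x)\le0$ for all $z\in X$. A pure profile $\hat a$ *strictly repels size $q$* if $D_q(a,\hat a)<0$ for all pure $a\ne\hat a$. Let $r^*$ be the largest size that some profile repels.

Repelling size $0$ means being a Nash equilibrium of $B$, and strictly repelling it means being a strict equilibrium. Thus $r^*$ exists, by compactness. Repelling size $1$ means
$$\sum_i u_i(x_i,z_{-i})\ \ge\ \sum_i u_i(z)\qquad\text{for all }z\in X.$$
The existence of such an $x$, that is, $r^*=1$, is the *Minty condition*. It fails in every game with two strict equilibria, since taking $z$ to be a strict equilibrium forces $x=z$.

**Lemma 1.** *The function $V$ is continuous and $V(1-q)=-V(q)$. A profile that repels a size repels all smaller sizes. If the Minty condition holds, then $V\equiv0$. Otherwise $V(0)<0$.*

**Two Roles.** With two roles, the sign of $V$ has the same pattern in every game.

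**Lemma 2.** *Let $m=2$ and $\theta=\min\{1/2,\,1-r^*\}$. Then $V$ is negative on $[0,\theta)$, zero on $[\theta,1-\theta]$, and positive on $(1-\theta,1]$.*

**Prisoner's Dilemma.** Defection is strictly dominant, so mutual defection strictly repels size $1$. Hence $V\equiv0$, and size gives no advantage.

**Coordination.** Two roles choose between $A$ and $B$. Both earn $1$ at $(A,A)$, both earn $b\in(0,1]$ at $(B,B)$, and otherwise both earn $0$. Against $(A,A)$, changing one role gives $D_q=-1/2$, and changing both gives $D_q=qb-(1-q)$. So $(A,A)$ repels exactly the sizes up to $1/(1+b)$. Likewise $(B,B)$ repels sizes up to $b/(1+b)$, and the mixed equilibrium repels no positive size. Hence $\theta=b/(1+b)$.

**Bounded Coordination.** Lemma 2 does not extend to three roles, as a variant of an example of Shaki et al. shows. Each of three roles chooses one of $200$ actions. A role earns $1$ if exactly one other role matches it, $1/3$ if neither does, and $0$ if both do.

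**Claim 1.** *In this game, $V(0.55)<0$.*

## 4 The Repeated Setting

We now ask which advice competing providers can keep giving.

**Definition 2 (Sustainability).** A *course* is a sequence $(x_t)_{t\ge0}$ in $X$. It is *sustainable* if, in some Nash equilibrium, every provider almost surely plays $x_t$ in every period $t$.

Shares remain at $p$ along a course. Cycling through pure profiles approximates any feasible vector of average payoffs for the roles. So if every course is sustainable, competition places no restriction on client welfare.

**Theorem 1 (Folk Theorem and Converse).** *Allow a correlation device.*

1. *Suppose $V(p^j)<0$ for every $j$. There is $\delta_0<1$ such that every course is sustainable whenever $\delta\ge\delta_0$ and $\eta\le\eta_0(\delta)$, for some $\eta_0(\delta)>0$. If $V<0$ on all of $[0,\max_jp^j]$, then $\eta_0$ can be chosen independently of $\delta$.*
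2. *Suppose $V(p^j)\ge0$ for some $j$. Then every profile $x$ on a sustainable course satisfies*
$$\max_zD_{p^j}(z,x)\le\frac{m\eta}{p^j(1-p^j)(1-\delta)^2}.$$
*In particular, for fixed $\delta$ and a fixed $x$ that is not a Nash equilibrium of $B$, no course containing $x$ is sustainable once $\eta$ is small enough.*

The device lets the rivals of a deviator randomize jointly without its knowledge. Our main result shows that they can obtain this ability from the meta-game itself.

**Theorem 2 (Folk Theorem Without Communication).** *Suppose that, for every $j$, we have $V(p^j)<0$ and some pure profile strictly repels size $p^j$. There are $\delta_0<1$ and $\eta_0>0$ such that, for all $\delta\ge\delta_0$ and $\eta\le\eta_0$, every course is sustainable without any device or communication.*

**The Secrecy Problem.** The hypotheses force $k\ge3$, by Lemma 1. Attribution is then easy: a deviation that moves clients gives the deviator a growth rate different from everyone else's. The difficulty is to punish it.

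Anonymity offers a starting point. If two providers perturb their instructions at random, each can subtract its own perturbation from the aggregate and learn the other's. An outsider sees only the sum. There are two obstacles. The new shares reveal one linear function of each perturbation. More seriously, the deviator can add noise that only it can subtract.

**Example.** Let clients play a Prisoner's Dilemma with weight $1-\varepsilon$ and, alongside it, the coordination game with $b=1$ and weight $\varepsilon\in(0,1)$. The zero-sum game defining $V$ is the weighted sum of the two component games, so $V<0$ on $[0,1/2)$. The profile in which both roles defect and choose $A$ strictly repels all these sizes.

By Theorem 2, if each provider holds less than half the market, permanent cooperation is sustainable with enough patience and slow enough migration. So is permanent defection with miscoordination. In the Prisoner's Dilemma alone, every equilibrium has all clients defect forever (Theorem 3 below). An arbitrarily small coordination problem thus removes the discipline of competition.

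Secrets are needed in Theorem 2. Call a strategy *public* if its randomization in each period depends only on the public history.

**Claim 2.** *Consider the coordination game with $b=1$, equal shares, and no device. Fix $\delta$ and a profile $x$ that is not a Nash equilibrium. For all small $\eta$, no equilibrium in public strategies sustains a course containing $x$.*

**Proof Idea.** The punishers stay very close to a strict equilibrium $\hat a$. Any noise the deviator adds then lowers its own clients' payoff in proportion to the size of the noise. Jamming is therefore costly, and its size can be read from the shares.

Two punishers at a time make small perturbations in *two* roles. The shares leak one direction, and the other remains hidden. The perturbations are rare, so their expected cost is far below the cost of drowning them out in every period.

The deviator now has two bad options. If it jams, it steadily loses clients. If it does not, the punishers accumulate keys and spend them on a secretly coordinated move, which is worth more than the keys cost. After a bounded time the deviator has lost, in expectation, more than it gained. Playing $\hat a$ forever makes the loss permanent.

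**Construction.** Fix a target $h$, and let $\hat a$ strictly repel size $p^h$. By Lemma 5 in the appendix, there are $c,\gamma\in(0,1]$, a number $\sigma\in(0,\min_jp^j/2]$, and pure profiles $a(\kappa)$ indexed by $\kappa\in\mathbb Z_n$, such that for all $z\in X$,
$$D_q(z,\hat a)\le-c\|z-\hat a\|\qquad(0\le q\le p^h+\sigma), \tag{3}$$
$$\frac{1-q}{n}\sum_{\kappa}D_q(z,a(\kappa))\le-\gamma\qquad(|q-p^h|\le\sigma). \tag{4}$$
Set
$$\omega=\frac{c\gamma}{28kn},\quad \varphi=\frac{\sigma c^2\omega^2}{28},\quad \rho=\frac{\gamma\varphi}{60k},\quad \tau=\frac{c\rho\omega^2}{2},\quad T=\Bigl\lceil\frac4{\varphi\rho}\Bigr\rceil .$$
Assume that $\eta\le\sigma/(T+1)^2$ and $\delta^T\ge2T/(2T+1)$. For $T+1$ periods after leaving $p$, every share then stays within $\sigma$ of its initial value, and so is at least $\sigma$.

At least two roles have more than one action, since otherwise the Minty condition holds. Call them roles $1$ and $2$, and choose $a_i'\ne\hat a_i$ in each. Let $e_i$ be the vector that moves unit mass from $\hat a_i$ to $a'_i$ in role $i$. For $\alpha\in\mathbb R^2$, write $\alpha e=\alpha_1e_1+\alpha_2e_2$. Provider $j$ *sends* $\alpha$ by playing $\hat a+\alpha e/p_t^j$. This is feasible for $\alpha\in[0,2\rho]^2$, since $2\rho\le\sigma$.

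The *shortfall* $\lambda^j=w(\hat a,y)-\bar U^j$ of each provider in a period is public. Call the period *quiet* if $\lambda^h\le\tau$.

**Strategy Profile.** Providers follow the course while shares equal $p$. When shares first change, the provider $h$ whose growth rate differs from the common growth rate of the others becomes the target. One of the others is designated the *hub*, and the rest are *partners*. For $T$ periods they repeat the following cycle, cutting the last cycle short. A punisher who is not mentioned plays $\hat a$.

1. *Exchange.* For each partner $j$ in turn, repeat the following until it succeeds.
   - With probability $\varphi$, the hub draws $\alpha$ uniformly from $[\rho,2\rho]^2$. Otherwise it sets $\alpha=0$. The partner independently draws $\beta$ in the same way. They send $\alpha$ and $\beta$.
   - The period *succeeds* if it is quiet and $y_i(a_i')\in[2.5\rho,3.5\rho]$ for $i=1,2$.
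   - On success, the hub and the partner privately record, respectively,
   $$K_j=\Bigl\lfloor\frac{\alpha_1}{\rho\omega}\Bigr\rfloor \bmod n,\qquad K_j'=\Bigl\lfloor\frac{y_1(a_1')-\beta_1}{\rho\omega}\Bigr\rfloor \bmod n .$$
2. *Announcement.* The hub privately draws a uniform $\kappa\in\mathbb Z_n$ and sets $M_j=\kappa+K_j$ for every partner $j$. It encodes the vector $M$ as a number $\alpha_1\in(0,\varphi\rho]$ by a fixed injection. It sends $(\alpha_1,0)$ until a quiet period occurs, which also counts as a success. Everyone then decodes $M$ from the hub's shortfall (Lemma 6).
3. *Attack.* For one period, the hub plays $a(\kappa)$ and each partner $j$ plays $a(M_j-K_j')$.

After the $T$ periods, the punishers play $\hat a$ forever. The appendix proves that this profile is an equilibrium.

**Protected and Dominant Providers.** The converse in Theorem 1 concerns courses, along which shares do not move. It does not rule out compensating a large provider with a slow transfer of clients. The next theorem applies to all equilibria and limits such arrangements.

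Let $\eta O_t^j$ be the largest expected gain in share that $j$ could obtain in period $t$, given its information. We call $O_t^j$ its *opportunity*. If its rivals play a fixed non-equilibrium profile, $O_t^j$ is at least a positive constant times $p_t^j(1-p_t^j)$. Call $j$ *protected* in period $t$ if $(1-\eta)p_t^j\ge1-r^*$.

**Theorem 3 (Discipline).** *Fix any $\eta$, any $\delta$, and any equilibrium, with or without a device.*

1. *Almost surely, if $j$ is protected from some period on, then $\sum_tO_t^j$ converges.*
2. *Under the Minty condition, $\mathbb Ep_t^j=p^j$ and $O_t^j=0$ almost surely, for all $j$ and $t$. If a pure profile strictly repels size $1$, all providers almost surely play it in every period.*

**Theorem 4 (Tipping).** *Suppose $V>0$ on $[p^j,1]$. There are $\gamma,\gamma'>0$ such that, for all $\eta$ and $\delta$, provider $j$ can guarantee itself a payoff of at least*
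$$1-\frac{1-\delta}{\gamma\eta}-e^{-\gamma'/\eta}.$$

Combining these results classifies all base games.

**Corollary 1 (Dichotomy).** *If $B$ satisfies the Minty condition, then for all $p,\eta,\delta$, every sustainable course consists of Nash equilibria of $B$. Otherwise there is $\bar q>0$, depending only on $B$, with two properties.*

1. *If all initial shares are at most $\bar q$, every course is sustainable for all large $\delta$ and small $\eta$. This holds with a device, and also without one if $B$ has a strict equilibrium.*
2. *Theorem 4 applies to any provider with initial share at least $1-\bar q$.*

**Corollary 2 (Two Roles).** *Let $m=2$, and suppose some profile is not a Nash equilibrium of $B$. With a device, every course is sustainable for all large $\delta$ and small $\eta$ if and only if $\max_jp^j<\theta$. The same holds without a device if some strict equilibrium repels size $1/2$. This includes every exact potential game with a unique potential maximizer.*

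For instance, in the coordination game with $b=1/2$, four equal providers can sustain every course without communicating. Three equal providers cannot, even with a device.

## 5 Discussion and Future Work

Freedom to switch providers does not by itself determine the quality of advice. When the Minty condition fails, small providers are exposed to coordinated action by their rivals, and this exposure lets a fragmented market enforce arbitrary behavior. Under the hypotheses of Theorem 2, forbidding communication does not prevent it.

**Credible Threats.** Our equilibria are exact Nash equilibria. We do not prove that the punishments are sequentially rational. The negative results hold for all Nash equilibria, and hence for all refinements.

**Games Without Strict Equilibria.** The key exchange relies on jamming being costly. Near a mixed equilibrium it may be free. We do not know when the device can be removed in such games.

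**Noise and Patience.** The construction uses exact observations, and its constants are large. It shows what is possible in equilibrium and is not a prediction about current systems.

**Provider Objectives.** Real providers may value client welfare as well as share, and clients may disobey or switch strategically. Objectives between ours and that of Shaki et al. are a natural next case.

## Appendix A: Formal Model

**Strategies.** Each provider has an independent private random seed. A strategy maps the seed, the public history, and the device signal if there is one, measurably to $X$. Upper bounds on a deviator's payoff may be proved after conditioning on its seed.

**Basic Estimates.** For $v\in X-X$ and $y,y'\in X$,
$$|w(v,y)|\le\min\{1,\|v\|\},\qquad |w(v,y)-w(v,y')|\le\min\{1,\|v\|\}\,\|y-y'\|. \tag{5}$$
The first bound holds because utilities lie in $[0,1]$. For the second, each $u_i(a_i,y_{-i})$ changes by at most $\|y-y'\|/2$. The difference is thus at most $\|v\|\|y-y'\|/(2m)$, and $\|v\|\le2m$.

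Let $G_q=q(1-q)D_q$. By (5), $D_q$ is $2m$-Lipschitz in $q$. Hence $G_q$ is Lipschitz in $q$ with constant $1+m/2\le m$. By (1), (2) and summation by parts,
$$(1-\delta)\sum_t\delta^tp_t^j=p_0^j+\eta\sum_t\delta^{t+1}G_{p_t^j}(x_t^j,x_t^{-j}). \tag{6}$$

## Appendix B: Omitted Proofs

### B.1 One Shot

**Proof of Lemma 1.** For fixed $x$, the function $D_q(z,x)$ is affine in each $z_i$ separately. Therefore
$$D_q(z,x)=\sum_{a\in\mathcal A}\Bigl(\prod_iz_i(a_i)\Bigr)D_q(a,x), \tag{7}$$
and likewise in $x$. This is the role-homogeneous reduction of Shaki et al. It shows that optimal strategies of the matrix game keep their guarantees against all of $X$. It also shows that $V(q)\le0$ if some profile repels size $q$.

The entries of the matrix are continuous in $q$, and $D_q(z,x)=-D_{1-q}(x,z)$. This gives the first statement. For $0<q'\le q$,
$$D_{q'}(z,x)=\frac q{q'}\,D_q\Bigl(x+\frac{q'}q(z-x),\,x\Bigr). \tag{8}$$
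This gives the second statement, with $q'=0$ following by continuity.

Under the Minty condition, $V\le0$ everywhere, so $V\equiv0$ by antisymmetry. Finally, $D_1(z,x)$ is affine in $x$, so the minimizer may replace a distribution by its mean. Thus $V(1)=\min_x\max_zD_1(z,x)$. If the condition fails, this is positive and $V(0)<0$. ∎

**Proof of Lemma 2.** For $m=2$, the function $w$ is bilinear. For a random $x\in X$ with mean $\bar x$, put $\chi=\mathbb Ew(x,x)-w(\bar x,\bar x)$. Expanding $D_q$ gives
$$\mathbb ED_q(z,x)=D_q(z,\bar x)-(1-q)\chi. \tag{9}$$

Let $1/2<q<1$, and let $x$ be optimal for the minimizer. Taking $z=\bar x$ gives $V(q)\ge-(1-q)\chi$. Taking $z$ to be an independent copy of $x$ gives $\mathbb ED_q(z,\bar x)=q\chi$, so $V(q)\ge(2q-1)\chi$. Hence $V(q)\ge0$.

If $V(q)=0$, the two bounds force $\chi=0$. Then $\bar x$ repels size $q$ by (9), so $q\le r^*$. Conversely, $q\le r^*$ implies $V(q)\le0$. Thus $V(q)>0$ exactly when $q>r^*$. Lemma 1 covers $q=1$, and antisymmetry covers $q\le1/2$. ∎

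**Proof of Claim 1.** The side of size $0.45$ gives one uniformly random action to all three roles. Fix a pure profile of the larger side. With probability at least $0.985$, that profile does not use this action. Consider this event.

A side of size $q$ that gives all roles one action earns $2q(1-q)+(1-q)^2/3$. This exceeds $0.5958$ at $q=0.45$ and equals $0.5625$ at $q=0.55$. With exactly two equal actions, the larger side earns $\frac23(0.55+0.15)+\frac19<0.5778$. With three distinct actions it earns $1/3$. Therefore $V(0.55)\le-0.985\cdot0.018+0.015<0$. ∎

### B.2 The Folk Theorem and Its Converse

**Lemma 3 (Attribution).** *Let $k\ge3$. Suppose that for each $h$, from any share vector that can follow $p$ in one period, the others can hold $h$'s continuation payoff to at most $p^h$. Then every course is sustainable.*

*Proof.* Providers follow the course while shares equal $p$. Suppose $h$ alone plays $z$ instead of $x_t$, and write $D=D_{p^h}(z,x_t)$. Its growth rate is $(1-p^h)D$, and every other growth rate is $-p^hD$.

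If $D=0$, shares do not move and the course continues. Otherwise $h$ is identified, since $k\ge3$, and the others punish it. So $h$ has share $p^h$ until the punishment begins and a continuation payoff of at most $p^h$ afterward. Behavior at histories that no single deviator can reach is arbitrary. ∎

**Lemma 4 (Eviction).** *Let $V<0$ on $[0,\bar q]$, with $\bar q<1$. There is $\gamma\in(0,1]$ with the following property. Suppose a group of providers has total share $q_0<\bar q$, and all the others share a random source hidden from the group. Then the others can hold the group's total payoff to at most*
$$\frac{(1-\delta)\,q_0}{1-\delta+\delta\gamma\eta}+\Bigl(\frac{q_0}{\bar q}\Bigr)^{\gamma/\eta}.$$

*Proof.* By continuity, we can divide $[0,\bar q]$ into finitely many intervals and choose a distribution on $\mathcal A$ for each, so that $(1-q)\mathbb ED_q(z,a)\le-\gamma$ for all $z$ and all $q$ in that interval. In each period the others jointly draw a fresh profile from the distribution for the group's current share $q_t$.

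Let $t^*$ be the first period with $q_t>\bar q$. Before $t^*$, the share is multiplied in each period by $1+\eta g$, where $|g|\le1$ and $\mathbb Eg\le-\gamma$ given the past. Hence $\mathbb E[q_t\mathbf 1_{t<t^*}]\le q_0(1-\gamma\eta)^t$. Also,
$$\mathbb E(1+\eta g)^{\gamma/\eta}\le\mathbb Ee^{\gamma g}\le1+\gamma\,\mathbb Eg+\gamma^2\le1 .$$
So $q_{t\wedge t^*}^{\gamma/\eta}$ is a supermartingale, and $\Pr(t^*<\infty)\le(q_0/\bar q)^{\gamma/\eta}$. Add the two bounds and take the discounted average. ∎

**Proof of Theorem 1.** *Part 1.* The hypothesis implies $k\ge3$. For each $h$, the device gives all providers except $h$ a common random sequence, independent across $h$. We verify the condition of Lemma 3, writing $q=p^h$.

The punishers draw a common profile, independently in each period, from an optimal distribution of the minimizer at size $q$. The target starts with share at most $q+\eta q(1-q)$. In punishment period $t\ge0$, its share is within $\eta(t+1)$ of $q$. By (6) and the Lipschitz bound, its continuation payoff is at most
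$$q+\eta\Bigl[q(1-q)\Bigl(1+\frac{\delta V(q)}{1-\delta}\Bigr)+\frac{m\eta}{(1-\delta)^2}\Bigr].$$
This is at most $q$ if $\delta|V(q)|\ge2(1-\delta)$ and $\eta\le q(1-q)(1-\delta)^2/m$.

If $V<0$ on $[0,\max_jp^j]$, use Lemma 4 instead, with some $\bar q>\max_jp^j$. When $\delta\gamma\ge3(1-\delta)$ and $\eta$ is small, the continuation payoff is at most
$$q\,\frac{1+\eta}{1+3\eta}+\Bigl(\frac{q(1+\eta)}{\bar q}\Bigr)^{\gamma/\eta}.$$
The first term is at most $q-q\eta/2$, and the second is exponentially small in $1/\eta$. The sum is at most $q$ for all small $\eta$, uniformly in $\delta$.

*Part 2.* Write $q=p^j$ and suppose $x_t=x$. Let $j$ play $z$ in period $t$, and afterward draw independently from an optimal distribution of the maximizer at size $q$. In period $t+s$, the expectation of $G$ is at least $q(1-q)V(q)-m\eta s\ge-m\eta s$. By (6), the deviation gains at least
$$\eta\delta^{t+1}\Bigl[q(1-q)D_q(z,x)-\frac{m\eta}{(1-\delta)^2}\Bigr].$$
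In equilibrium this is nonpositive, which gives the bound. If $x$ is not a Nash equilibrium, then $\max_zD_q(z,x)>0$ by Lemma 1. ∎

**Proof of Claim 2.** Code the two actions as $\pm1$ and identify a mixed action with its mean, so that $w(x,y)=\frac12+\frac14(x_1y_2+x_2y_1)$. Let $q=1/k$. We first show that, at equal shares, a provider has a response with nonnegative expected growth against independently randomizing rivals.

Let rival $j$ have mean $(\mu_j+d_j,\mu_j-d_j)$ and covariance $\chi_j$ between its two coordinates. On $[-1,1]^2$ we have $x_1x_2\le1-|x_1-x_2|$. Hence
$$\chi_j\le(1-|d_j|)^2-\mu_j^2\le1-|d_j|-\mu_j^2 .$$
Let $\mu,d,\bar\chi$ be the averages of these quantities over the rivals. By convexity, $\bar\chi\le1-|d|-\mu^2$. By symmetry assume $\mu\ge0$, and respond with $z=(1,1)$. Independence and (9) give
$$\begin{aligned}2\,\mathbb ED_q&=\mu-\mu^2+d^2+q\bigl((1-\mu)^2-d^2\bigr)-q\bar\chi\\&\ge(1-2q)(\mu-\mu^2)+(1-q)d^2+q|d|\ \ge\ 0 .\end{aligned}$$

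Under public strategies, the rivals' actions are independent given the public history. So a provider can deviate at $x$ with $D_q>0$ and then use this response in every period. After $s$ periods the shares have moved by at most $\eta s$, which changes growth rates by $O(\eta s)$. As in Theorem 1(2), the deviation is profitable for small $\eta$. ∎

### B.3 The Folk Theorem Without Communication

**Lemma 5 (Constants).** *Constants and profiles satisfying (3) and (4) exist.*

*Proof.* By continuity, $\hat a$ strictly repels size $p^h+\sigma$ for small $\sigma$. Under the product distribution $z$, a profile differs from $\hat a$ with probability at least $\|z-\hat a\|/(2m)$. So (7) gives (3) at $q=p^h+\sigma$, for some $c>0$. Identity (8) and continuity extend it to all smaller $q$ with the same $c$.

Since $V(p^h)<0$, some distribution with rational probabilities makes $\mathbb ED_{p^h}(z,a)$ negative for all $z$. Write it as a uniform distribution on a list $(a(\kappa))$. Compactness and continuity give (4), after decreasing $\sigma$ if necessary. ∎

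Fix a strategy of the target $h$ and condition on its seed. In a given exchange or announcement period, let $q$ be its share, $g$ its growth rate, and $v=x^h-\hat a$. In an announcement put $\beta=0$. With $s=\alpha+\beta$,
$$y=\hat a+qv+se,\qquad\|se\|\le16\rho .$$
Let $\ell=(\ell_1,\ell_2)$, where $\ell_i=-w(e_i,y)$. This vector is public. The parameters satisfy $17\rho\le c/2$ and $\omega\le1/84$.

**Lemma 6 (Jamming is costly and visible).** *In every exchange or announcement period,*
$$\frac c2\|v\|\le\lambda^h\le\|v\|,\qquad g\le-\frac{\sigma c}{2}\|v\|+s_1+s_2 .$$
*In a quiet period, $\|v\|\le\rho\omega^2$ and $\ell\in[c,1]^2$. A quiet announcement reveals $M$.*

*Proof.* We have $\lambda^h=-w(v,y)$. By (3), $-w(v,\hat a+qv)\ge c\|v\|$. By (5), replacing $\hat a+qv$ with $y$ changes this by at most $16\rho\|v\|$. This proves the lower bound on $\lambda^h$, and (5) gives the upper bound.

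The share-weighted shortfalls of the hub and the partner are $\ell\cdot\alpha$ and $\ell\cdot\beta$. The other punishers have no shortfall. Thus
$$g=-\lambda^h+\sum_jp_t^j\lambda^j=-(1-q)\lambda^h+\ell\cdot s .$$
The bound on $g$ follows from $1-q\ge\sigma$ and $|\ell_i|\le1$.

In a quiet period, $\|v\|\le2\tau/c=\rho\omega^2$, so $\|y-\hat a\|\le17\rho\le c$. By (3) at size $0$, we have $-w(e_i,\hat a)\ge2c$. Then (5) gives $\ell_i\ge c$. In an announcement, dividing the hub's share-weighted shortfall by $\ell_1$ recovers $\alpha_1$. ∎

**Lemma 7 (Keys are nearly perfect).** *Consider an exchange with partner $j$. Condition on the entire past, on $v$, and on a value of $s$ for which the period succeeds. Let $Z$ be the public outcome of the period. Then $(Z,K_j,K_j')$ is within total variation distance $7n\omega/c$ of $(Z,K,K)$, where $K$ is uniform on $\mathbb Z_n$ and independent of $Z$.*

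*Proof.* Given the past, the pair $(v,s)$ determines $y$, $\ell$, and whether the period succeeds. We have $y_i(a_i')=s_i+\xi_i$, where $\xi_i=qx_i^h(a_i')\in[0,\rho\omega^2]$. On success, therefore, $s\in[2.4\rho,3.5\rho]^2$, and both $\alpha$ and $\beta$ are nonzero. Conditionally, $\alpha$ is uniform on the rectangle
$$Q=[\rho,2\rho]^2\cap\bigl(s-[\rho,2\rho]^2\bigr).$$
Its sides have lengths $\rho-|s_i-3\rho|\ge0.4\rho$. The new shares are determined by the shortfalls, so $Z$ depends on $\alpha$ only through $\ell\cdot\alpha$.

*Secrecy.* Let $d=\rho\omega\,(1,-\ell_1/\ell_2)$. Translating $\alpha$ by $d$ preserves $\ell\cdot\alpha$ and adds one to $K_j$ modulo $n$. For an integer $0\le r<n$, translation by $rd$ changes the uniform distribution on $Q$ by at most
$$\frac{r(|d_1|+|d_2|)}{0.4\rho}\le\frac{5n\omega}{c}$$
in total variation. So $(Z,K_j)$ is within this distance of $(Z,K_j+r)$. Averaging over $r$, it is within the same distance of $(Z,K)$.

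*Agreement.* The partner computes its key from $\alpha_1+\xi_1$. The keys can differ only if $(\alpha_1,\alpha_1+\xi_1]$ contains a multiple of $\rho\omega$. Since $\alpha_1$ is uniform on an interval of length at least $0.4\rho$, this has probability at most $\omega+2.5\omega^2\le2\omega$.

Adding the two errors proves the lemma. ∎

The target can delay a cycle depending on what it has seen, so we must not assume that keys are good conditional on an attack taking place. The next lemma charges the error to cycles that *start*. Let $N$ be the number of attacks during the $T$ periods.

**Lemma 8 (Attacks).** *The expected sum of the target's growth rates over attack periods is at most $-\frac\gamma2\mathbb EN+\frac\gamma2$.*

*Proof.* Condition on the entire history up to the start of a cycle within the $T$ periods. Let $J$ indicate that this cycle's attack also occurs within them. Let $Y=g+\gamma$ if $J=1$, where $g$ is the target's growth rate in that attack, and let $Y=0$ otherwise. Then $Y\in[\gamma-1,\gamma+1]$.

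Define an ideal version of the cycle by replacing both keys, at each successful exchange, with one fresh uniform element of $\mathbb Z_n$. There are at most $k-2$ such exchanges. By Lemma 7, the real and ideal cycles can be coupled to agree except with probability at most $7kn\omega/c=\gamma/4$.

In the ideal cycle, the public outcomes of the exchanges do not depend on the keys. These outcomes and the vector $M$ are jointly independent of $\kappa$. The announcement periods depend on the keys and on $\kappa$ only through $M$. Hence $\kappa$ is independent of the public history before the attack, which determines $J$, the shares, and the target's action. All punishers play $a(\kappa)$. By (4), $\mathbb EY\le0$ in the ideal cycle.

Since $Y$ ranges over an interval of length $2$, we get $\mathbb EY\le\gamma/2$ in the real cycle. At most $N+1$ cycles start. Summing over them bounds the expected sum by $-\gamma\mathbb EN+\frac\gamma2(\mathbb EN+1)$. ∎

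**Lemma 9 (Total loss).** *Let $S$ be the sum of the target's growth rates over the $T$ periods. Then $\mathbb ES\le-3$.*

*Proof.* Call an exchange or announcement period *light* if $\|v\|\le\tau$, and *heavy* otherwise. All expectations and probabilities for a single period below are conditional on the past and on $v$.

In both kinds of period, $\mathbb E(s_1+s_2)\le6\varphi\rho$. By Lemma 6, a light period has $\mathbb Eg\le6\varphi\rho$. A heavy period has
$$\mathbb Eg\le-\frac{\sigma c\tau}2+6\varphi\rho=-\varphi\rho .$$

Every light period is quiet, by Lemma 6. So a light announcement succeeds. A light exchange succeeds whenever $s\in[2.5\rho,3.4\rho]^2$, which has probability $(0.695\varphi)^2\ge\varphi^2/4$. There are at most $k(N+1)$ successes in total. The number $N'$ of light periods therefore satisfies
$$\mathbb EN'\le\frac{4k}{\varphi^2}\,(\mathbb EN+1).$$

There are $T-N-N'$ heavy periods. The expected sum of growth rates outside attacks is thus at most
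$$-\varphi\rho T+\varphi\rho\,\mathbb EN+7\varphi\rho\,\mathbb EN'\le-\varphi\rho T+\Bigl(\varphi\rho+\frac{28k\rho}\varphi\Bigr)(\mathbb EN+1).$$
By the choice of $\rho$, the coefficient in parentheses is at most $\gamma/2$. Adding the bound of Lemma 8 gives $\mathbb ES\le-\varphi\rho T+\gamma\le-3$. ∎

**Proof of Theorem 2.** Let $q_t$ be the target's share $t$ periods into the punishment. Then $q_0\le p^h(1+\eta)$, so $q_T\le p^he^{\eta(1+S)}$. We have $|1+S|\le T+1$ and $\eta(T+1)^2\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, Lemma 9 gives
$$\mathbb Eq_T\le p^h\bigl(1-2\eta+\eta^2(T+1)^2\bigr)\le p^h(1-\eta).$$

For $t<T$, we have $q_t\le p^h(1+\eta)^T\le p^h(1+2\eta T)$. For $t\ge T$, the punishers play $\hat a$. Since $q_T\le p^h+\sigma$, inequality (3) gives $q_t\le q_T$. The continuation payoff is therefore at most
$$p^h+p^h\eta\bigl(2T(1-\delta^T)-\delta^T\bigr)\le p^h .$$
Take the most restrictive bounds on $\eta$ and $\delta$ over the $k$ possible targets, and apply Lemma 3. ∎

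### B.4 Protected and Dominant Providers

**Proof of Theorem 3.** Let $\hat x$ repel size $r^*$. For $q\ge1-r^*$ and any $x$,
$$D_q(\hat x,x)=-D_{1-q}(x,\hat x)\ge0 .$$
So a provider of such a size never loses share while it plays $\hat x$. In particular, $O_t^j\ge0$ when $j$ is protected.

Let $\mathcal F_t^j$ be $j$'s information at the start of period $t$, and let
$$W_t^j=(1-\delta)\,\mathbb E\Bigl[\sum_{s\ge0}\delta^sp_{t+s}^j\Bigm|\mathcal F_t^j\Bigr].$$
By (7), the opportunity is attained at a pure profile, which can be chosen measurably. A protected provider can play it, remain of size at least $1-r^*$, and then play $\hat x$ forever. In equilibrium this cannot be an improvement on an event of positive probability. Hence, almost surely when $j$ is protected,
$$W_t^j\ge p_t^j+\delta\eta\,O_t^j. \tag{10}$$
The definition of $W_t^j$ also gives
$$\mathbb E[W_{t+1}^j\mid\mathcal F_t^j]-W_t^j=\frac{1-\delta}\delta\,(W_t^j-p_t^j). \tag{11}$$

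*Part 1.* Fix $t_0$, and let $t^*$ be the first period from $t_0$ on in which $j$ is not protected. Summing (11), and using (10) and $0\le W_t^j\le1$, gives
$$\mathbb E\sum_{t_0\le t<t^*}O_t^j\le\frac1{(1-\delta)\eta}.$$
The terms are nonnegative, so the sum is almost surely finite. This holds for each of the countably many $t_0$.

*Part 2.* Under the Minty condition all providers are always protected. Moreover, $\sum_j\mathbb EW_t^j=1=\sum_j\mathbb Ep_t^j$. So (10) forces $O_t^j=0$ and $W_t^j=p_t^j$ almost surely. By (11), $\mathbb Ep_t^j$ is constant in $t$.

If $\hat a$ strictly repels size $1$, then (7) and (8) give $D_q(\hat a,x)>0$ for all $x\ne\hat a$ and $0<q<1$. Thus $O_t^j=0$ forces $x_t^{-j}=\hat a$ almost surely. Since $\hat a$ is a vertex of $X$ and $j$ is arbitrary, every provider plays $\hat a$. ∎

**Proof of Theorem 4.** By Lemma 1, $V<0$ on $[0,\bar q]$ for some $\bar q\in(1-p^j,1)$. Apply Lemma 4 to the group of all of $j$'s rivals, with $j$'s private seed as the hidden source. The bound follows from $1-\delta+\delta\gamma\eta\ge\gamma\eta$, with $\gamma'=\gamma\ln\bigl(\bar q/(1-p^j)\bigr)$. ∎

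**Proof of Corollary 1.** Under the Minty condition, Theorem 3(2) shows that every profile on a sustainable course repels size $p^j$. By Lemma 1 it is a Nash equilibrium.

Otherwise $V<0$ on some interval $[0,\bar q]$, and $V>0$ on $[1-\bar q,1]$. If there is a strict equilibrium, continuity lets us decrease $\bar q$ so that it strictly repels all sizes up to $\bar q$. Apply Theorems 1, 2 and 4. ∎

**Proof of Corollary 2.** The statement with a device follows from Lemma 2 and Theorem 1. For $m=2$, the function $D_q(a,\hat a)$ is affine in $q$. A strict equilibrium that repels size $1/2$ therefore strictly repels every size below $1/2$, and Theorem 2 applies.

Finally, if $\Phi$ is an exact potential, bilinearity gives $D_{1/2}(z,x)=\frac12\bigl(\Phi(z)-\Phi(x)\bigr)$. So a unique maximizer of $\Phi$ is a strict equilibrium that repels size $1/2$. ∎
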